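# Optimal Sample Sizes for Sequential Item Calibration Under Bounded Berkson Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examinees a sequential procedure needs to calibrate a three-parameter logistic item to accuracy $d$ when examinees are selected by their estimated latent trait levels. The measurement errors are independent of each other and of the selected levels, have mean zero, and are bounded by a known $\sigma\le1$. Their distribution is otherwise unknown. The item parameters lie in a compact set with positive guessing. Put $K=2+\log(1/d)/\log(e/\sigma)$. If all levels are available, the optimal sample sizes for discrimination, difficulty and guessing have orders $K^2/d^2$, $(\log K)^2/d^2$ and $1/d^2$. If the levels lie in a fixed interval and $\sigma$ is small, each is $d^{-2}$ times a factor exponential in $K$. We find the three exponents exactly as $\sigma\to0$ and $K\to\infty$. For nonincreasing error bounds $\sigma_i$, the whole item can be calibrated with $O(d^{-2})$ examinees if and only if $\sigma_i=O(i^{-\beta})$ for some $\beta>0$.

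## Introduction

New items for a computerized adaptive test are calibrated on examinees whose latent trait levels have only been estimated. Jones and Jin (1994) and Chang and Lu (2010) treated the resulting measurement errors in sequential designs for two-parameter logistic (2PL) items. Chang (2012) observed that the parameters of a three-parameter logistic (3PL) item call for different examinees. He proposed a two-stage design, with a stopping rule that yields a confidence ellipsoid of radius $d$ after order $d^{-2}$ examinees. His coverage theorem relies on a Condition (D), which requires $\sum_i|\xi_i|\,i^{-1/4}$ to be bounded in mean square, where $\xi_i$ is the error of the $i$-th examinee. For errors of size $i^{-\beta}$ this means $\beta>3/4$.

We ask how far this condition can be relaxed by any design, stopping rule and estimator, and what is lost beyond that point. Since the design controls the estimated level, we use the model of Berkson (1950), in which the error is independent of the controlled value. For bounded errors of this kind, every $\beta>0$ preserves the order $d^{-2}$, and no slower decay does. For slower decay we give matching upper and lower bounds, and they differ among the three parameters.

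Existing corrections use more information about the errors. Chen and Wang (2016) and Jewsbury and Nydick (2026) use error variances or posterior distributions from the operational test. In general Berkson regression, Wang (2004) assumes a parametric error distribution and Schennach (2013) uses an instrumental variable. The closest mathematical work is that of Ishwaran (1996), on identification and rates for the scale of a location mixture with unknown mixing distribution. The idea of reading such a scale from a tail appears in Honoré (1990). Our lower bounds use moment matching, in the spirit of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our designs draw on Elfving (1952) and Hoel and Levine (1964). We know of no earlier matching bounds for the calibration problem.

The next section describes the design problem and a procedure. The theorems follow, then numerical values of the exponents and a discussion. Proofs are in the appendix.

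## Sequential Design and Estimation

**The Model and the Accuracy Criterion**

An examinee of level $\theta$ answers correctly with probability

$$P(Y=1\mid\theta)=c+(1-c)\{1+e^{-a(\theta-b)}\}^{-1}.$$

The parameter $\gamma=(a,b,c)$ lies in a known box $\Gamma=[a_-,a_+]\times[b_-,b_+]\times[c_-,c_+]$ with nonempty interior, where $a_->0$ and $0<c_-<c_+<1$. The set $\Theta$ of available levels is $\mathbb R$ or $[-A,A]$.

At step $i$ a procedure chooses $t_i\in\Theta$, using earlier data and possibly randomization. It observes the response of a new examinee with estimated level $t_i$ and true level $t_i-\xi_i$. For a known $\sigma\in(0,1]$ we assume:

(B) $\xi_i$ is independent of $t_i$ and the past, $E\xi_i=0$, and $|\xi_i|\le\sigma$.

Fix $\alpha\in(0,1/2)$ and $j\in\{a,b,c\}$. A procedure is *accurate for $j$* if, with probability at least $1-\alpha$, it stops and estimates that parameter to within $d$. This must hold for all $\gamma\in\Gamma$ and all identically distributed errors satisfying (B). Let $N_j(d,\sigma)$ be the infimum, over accurate procedures, of the worst-case expected number of examinees. Our upper bounds will not need identical distributions.

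Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\Gamma$, $\Theta$, $\alpha$ and fixed tuning constants. They never depend on $d$, $\sigma$ or the error distribution.

**Design Issues Under an Unknown Error Distribution**

Let $\mu$ be the distribution of $b+\xi$. The probability of a wrong answer at the estimated level $t$ is

$$R(t)=(1-c)\int\{1+e^{a(t-s)}\}^{-1}\,d\mu(s).$$

For working values $a'\in[a_-,a_+]$ and $b'\in[b_-,b_+]$, put

$$x=\tanh\frac{a'(t-b')}2,\qquad \tau=\tanh\frac{a'(s-b')}2,\qquad f(x)=\frac{2R(t)}{1-x}.$$

If $a'=a$, the addition formula for $\tanh$ shows that $f$ equals

$$f_0(x)=(1-c)\{1+(1+x)G_\mu(x)\},\qquad G_\mu(x)=\int\frac{\tau}{1-\tau x}\,d\mu. \tag{1}$$

Define $B(p)=\int_{-1}^1\{p(x)-p(-1)\}(1+x)^{-1}dx$. Since $\int_{-1}^1\tau(1-\tau x)^{-1}dx=a'(s-b')$, we have

$$f_0(-1)=1-c,\qquad B(f_0)=(1-c)a'(b-b'). \tag{2}$$

If $|\tau|\le\rho<1$, then $f_0$ is within order $\rho^k$ of a polynomial of degree less than $k$. At accuracy $d$, the unknown error distribution therefore acts like an unknown polynomial whose degree is of order

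$$K=2+\frac{\log(1/d)}{\log(e/\sigma)}.$$

A wrong value of $a'$ adds a term with logarithmic singularities at $x=\pm1$. To estimate $a$ we must separate this term from the polynomials. To estimate $b$ and $c$ we must evaluate the functionals in (2).

**Selecting Examinees for a Contrast**

A *contrast* is a finite sum $L(f)=\sum_iw_if(x_i)$ whose nodes $x_i$ correspond to levels in $\Theta$. Its *cost* is

$$|L|=\sum_i|w_i|(1-x_i)^{-1/2}.$$

Select node $i$ with probability $q_i=|w_i|(1-x_i)^{-1/2}/|L|$, and record $Z=2w_i(1-Y)/\{q_i(1-x_i)\}$. Then

$$EZ=L(f),\qquad EZ^2\le2|L|^2\max_if(x_i). \tag{3}$$

We estimate $L(f)$ by averaging $Z$ over a batch of examinees. For each large even $k$, Lemma 2 in the appendix constructs three contrasts. The contrast $L_a$ annihilates polynomials of degree less than $k$ and detects the logarithmic term. The contrasts $L_b$ and $L_c$ reproduce $B(p)$ and $p(-1)$ for polynomials $p$ of degree at most $k$.

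**Iterative Design Procedure**

The degrees, the batch sizes and the tolerance $\delta$ are specified in the appendix.

**Step (1) Initial estimates:** Use a pilot sample to obtain $(a',b')$ and a bound $\Delta$ for $|a-a'|$.

**Step (2) Iterative step:** Estimate $L_a(f)$ from a new batch. Add $\Delta/4$ to $a'$ if the estimate is positive, and subtract $\Delta/4$ otherwise. Project $a'$ onto $[a_-,a_+]$ and replace $\Delta$ by $3\Delta/4$.

**Step (3) Stopping:** Return to Step (2) while $\Delta>\delta$. Then set $\hat a=a'$.

**Step (4) Difficulty and guessing:** As required, estimate $L_c(f)$ and $L_b(f)$ from new batches. Set $\hat c=1-\hat L_c$ and $\hat b=b'+\hat L_b/(a'\hat L_c)$.

## Asymptotic Properties of the Optimal Sample Sizes

**Calibration When All Levels Are Available**

**Theorem 1.** *Let $\Theta=\mathbb R$. There is $d_0>0$ such that, uniformly for $0<d\le d_0$ and $0<\sigma\le1$,*

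$$N_a\asymp\frac{K^2}{d^2},\qquad N_b\asymp\frac{(\log K)^2}{d^2},\qquad N_c\asymp\frac1{d^2}.$$

For errors that do not decay at all, the best accuracies obtainable from $n$ examinees thus have orders $\log n/\sqrt n$, $\log\log n/\sqrt n$ and $1/\sqrt n$. The procedure only uses levels within $O(\log K)$ of $b$.

The loss for $b$ is caused by guessing, and its lower bound holds even when $a$ and $c$ are known. For a 2PL item there is no such loss. In that case the Spearman–Kärber identity $b=\int\{R(t)-1_{t<0}\}dt$ holds (see Finney, 1978). If $t$ has a Cauchy density $q$, then $(1-Y-1_{t<0})/q(t)$ is unbiased for $b$ with bounded variance.

**Calibration on a Fixed Range of Levels**

Chang (2012) assumes bounded levels. For $\Theta=[-A,A]$, let $u_\pm=\{1+e^{-a(\pm A-b)}\}^{-1}$ and

$$g_{\rm low}=\operatorname{arccosh}\frac{u_++u_-}{u_+-u_-},\qquad g_{\rm high}=\operatorname{arccosh}\frac{2-u_+-u_-}{u_+-u_-}.$$

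These numbers measure how far the available part of the item characteristic curve is from its two asymptotes. Put

$$g_a=\min(g_{\rm low},g_{\rm high}),\qquad g_b=\max(g_{\rm low},g_{\rm high}),\qquad g_c=g_{\rm low}.$$

**Theorem 2.** *Let $\Theta=[-A,A]$ and $j\in\{a,b,c\}$.*

*(i) There are positive $\sigma_0,d_0,C$ such that, for $\sigma\le\sigma_0$ and $d\le d_0$,*

$$C^{-1}e^{K/C}\le d^2N_j\le Ce^{CK}.$$

*(ii) If $\sigma\to0$ and $K\to\infty$, then*

$$N_j=d^{-2}\exp\Big\{\big(2\max_\Gamma g_j+o(1)\big)K\Big\}.$$

The box $\Gamma$ may be arbitrarily small, so $g_j$ is also the local exponent at a given item. The range of levels changes the ordering of the parameters. Discrimination is the most expensive one in Theorem 1, but it has the smallest exponent in Theorem 2.

**The Weakest Condition on the Decay of Errors**

**Theorem 3.** *Let $\Theta$ be $\mathbb R$ or $[-A,A]$, and let $1\ge\sigma_1\ge\sigma_2\ge\cdots>0$ be known. Suppose that $\xi_i$ satisfies (B) with bound $\sigma_i$, and that the error distributions are otherwise unknown. The following are equivalent.*

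*(i) For every small $d$, some procedure gives a confidence ball for $\gamma$ of radius $d$, with coverage at least $1-\alpha$ and expected sample size $O(d^{-2})$, both uniformly over $\Gamma$ and the error distributions.*

*(ii) $\sigma_i=O(i^{-\beta})$ for some $\beta>0$.*

## Numerical Examples

Table 1 evaluates the formulas of Theorem 2 for five items from the simulations of Chang (2012), with his range $A=3.6$. Each entry $e^{2g_j}$ is the asymptotic growth factor of the sample size per unit of $K$.

Table 1: Growth factors for the three parameters.

| $a$ | $b$ | $e^{2g_a}$ | $e^{2g_b}$ | $e^{2g_c}$ |
|---|---|---|---|---|
| 0.5 | −2 | 3.28 | 13.6 | 13.6 |
| 0.5 | −1 | 4.13 | 8.33 | 8.33 |
| 0.5 | 2 | 3.28 | 13.6 | 3.28 |
| 1 | 0 | 1.95 | 1.95 | 1.95 |
| 2 | 0 | 1.12 | 1.12 | 1.12 |

The first two rows are the items for which that study reports the least stable estimates of $c$. The comparison is only qualitative, since its measurement errors are very small. In both settings the cause is that the range stops well short of the lower asymptote.

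## Discussion

Under (B), the exponent $3/4$ in Condition (D) can be replaced by any positive exponent, and no further relaxation preserves the order $d^{-2}$. This statement concerns coverage and the order of the sample size. We do not claim asymptotic normality or the error-free constant. We count only the selected examinees, as Chang (2012) does. The constants in Theorem 1, and the exact exponents on a fixed range with fixed $\sigma$, remain open.

Condition (D) allows errors that depend on the level, whereas (B) does not. This restriction cannot simply be dropped. Let $\Theta=[-A,A]$ and $y=a(t-b)/2$, and let the error at level $t$ be $\pm s(t)$ with equal probabilities. Averaging replaces $\tanh y$ in the item characteristic curve by

$$\frac{\sinh2y}{\cosh2y+\cosh\{as(t)\}}.$$

As $s(t)$ runs from $0$ to $\sigma$, the ratio of this expression to $\tanh y$ falls from $1$ to at most $1-\sigma^2/C$. Also, $v\le\tanh(vy)/\tanh y\le1$ for $0<v\le1$. Hence a suitable $s(t)$ reproduces exactly the error-free curve with discrimination $(1-\sigma^2/C)a$. With level-dependent errors, no sample size gives accuracy of smaller order than $\sigma^2$.

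## Appendix A: Proofs

Let $X\subseteq(-1,1)$ be the image of $\Theta$, and put $\|f\|=\sup_X\sqrt{1-x}\,|f(x)|$. Then $|L(f)|\le|L|\,\|f\|$. Let $T_k$ be the Chebyshev polynomial.

We use three classical facts (DeVore and Lorentz, 1993). Write $g^*(z)=\log|z+\sqrt{z^2-1}|\ge0$.

- If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le k^2$ there (Markov's inequality).
- Such a polynomial satisfies $|p(z)|\le e^{kg^*(z)}$ for complex $z$. In particular, its coefficients are at most $C^k$ in absolute value.
- If a function is analytic and bounded by $M$ on $\{g^*\le y\}$, its $l$-th Chebyshev coefficient is at most $2Me^{-ly}$ in absolute value.

**Expansion of the Response Curve**

Put $\varepsilon=a/a'-1$ and $\lambda(x)=\log\{(1+x)/(1-x)\}$. Define $h=(1+x)(V-\lambda U)$, where

$$U(x)=\frac{1-c}2\int\frac{1-\tau^2}{(1-\tau x)^2}\,d\mu,\qquad V(x)=\frac{1-c}2\int\frac{(1-\tau^2)\lambda(\tau)}{(1-\tau x)^2}\,d\mu.$$

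We assume that $|\tau|\le\rho\le\rho_*$ on the support of $\mu$, for a constant $\rho_*<1$.

**Lemma 1.** *If $|\varepsilon|\le1/4$, then*

$$\|f-f_0-\varepsilon h\|\lesssim\varepsilon^2,\qquad f(x)\lesssim(1-x)^{-|\varepsilon|},\qquad B(h)=0.$$

*For $k\ge2$ there is a polynomial $p^\circ$ of degree less than $k$ with $p^\circ(-1)=1-c$ and*

$$\|f_0-p^\circ\|+|B(f_0)-B(p^\circ)|\lesssim\rho^k.$$

*Proof.* Let $\psi(y)=(1+e^y)^{-1}$ and $y=a'(t-s)=\lambda(x)-\lambda(\tau)$. Then $R=(1-c)\int\psi\{(1+\varepsilon)y\}d\mu$, and

$$\psi(y)=\frac{(1+\tau)(1-x)}{2(1-\tau x)},\qquad \psi'(y)=-\frac{(1-\tau^2)(1-x^2)}{4(1-\tau x)^2}.$$

So $h$ is the derivative of $f$ in $\varepsilon$ at $0$. The second derivative of $\psi\{(1+\varepsilon)y\}$ in $\varepsilon$ is bounded by $y^2e^{-3|y|/4}\lesssim e^{-|y|/2}\lesssim\sqrt{1-x^2}$. This gives the first bound.

The second bound is trivial for $x\le0$. For $x>0$ it follows from $R\lesssim e^{-(1-|\varepsilon|)\lambda(x)}$.

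Next, $h(-1)=0$, and a change of variable gives $B(h)=(1-c)\int_{\mathbb R}y\psi'(y)\,dy=0$. Finally, obtain $p^\circ$ by replacing $G_\mu$ in (1) by its Taylor polynomial of degree $k-2$. The error of that Taylor polynomial on $[-1,1]$ is at most $\rho^k/(1-\rho)$. ∎

**The Polynomial Problems**

Define $W_j$ and $S$ as follows, with $g_j$ evaluated at $(a',b')$.

| $\Theta$ | $W_a$ | $W_b$ | $W_c$ | $S$ |
|---|---|---|---|---|
| $\mathbb R$ | $k$ | $\log k$ | $1$ | $1$ |
| $[-A,A]$ | $e^{kg_a}$ | $e^{kg_b}$ | $e^{kg_c}$ | $k^4$ |

**Lemma 2.** *If $\Theta=[-A,A]$, suppose that $\rho_*$ is small enough. There is $k_0\ge4$ such that the following hold for even $k\ge k_0$.*

*(i) There is a contrast $L_a$ with $|L_a|\lesssim SW_a$ that annihilates polynomials of degree less than $k$ and satisfies $L_a(h)\ge1$ for all admissible $c$ and $\mu$.*

*(ii) There are contrasts $L_b,L_c$ with $|L_j|\lesssim SW_j$ such that $L_b(p)=B(p)$ and $L_c(p)=p(-1)$ whenever $\deg p\le k$.*

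*(iii) There is a polynomial $h_k$ with*

$$\|h-h_k\|\lesssim S/W_a,\qquad|B(h_k)|\lesssim SW_b/W_a,\qquad|h_k(-1)|\lesssim SW_c/W_a.$$

*(iv) There are polynomials $p_b,p_c$ with $B(p_b)=1$, $p_b(-1)=0$, $p_c(-1)=1$ and $\|p_j\|\lesssim S/W_j$.*

*The polynomials in (iii) and (iv) have degree at most $k$ and are bounded by $C^k$ on $[-1,1]$. If $\Theta=\mathbb R$, all nodes lie in $I_k=\{|x|\le1-1/(18k^2)\}$.*

*Proof.* Fix $r\in(1,1/\rho_*)$. The functions $U,V$ are analytic and uniformly bounded on $|x|\le r$, and $U\gtrsim1$ on $[-r,r]$.

Let $\omega$ have degree $k+1$, positive leading coefficient and simple zeros $x_i\in X$. The contrast $D(f)=-\sum_if(x_i)/\omega'(x_i)$ is a multiple of a divided difference, so it annihilates polynomials of degree less than $k$. On both real cuts $|x|>1$ we have $\lambda(x+i0)-\lambda(x-i0)=2\pi i$. The residue theorem in the slit disc gives

$$D(h)=\int_{1<|x|<r}\frac{(1+x)U(x)}{\omega(x)}\,dx+O\Big(\max_{|x|=r}|\omega(x)|^{-1}\Big), \tag{4}$$

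where the integral is over real $x$ and the maximum is over the complex circle. Since $k+1$ is odd, the integrand is positive on both cuts.

*The case $\Theta=\mathbb R$.*

(i) Take $\omega=(x-x_*)T_k$, with $x_*=\cos\{\pi/(4k)\}$. Its other zeros are $x_i=\cos\phi_i$, where $\phi_i=(2i-1)\pi/(2k)$. All zeros lie in $I_k$.

We have $|T_k'(x_i)|=k/\sin\phi_i$ and $x_*-x_i\gtrsim i^2/k^2$. Thus $x_i$ contributes $O(k/i^2)$ to the cost. The node $x_*$ contributes $O(k)$, so $|D|\lesssim k$.

On $[1,1+k^{-2}]$ we have $\omega\lesssim k^{-2}$, so the integral in (4) is bounded below by a positive constant. The remainder is exponentially small. Take for $L_a$ a constant multiple of $D$.

(ii) Let $\deg p\le k$. Markov's inequality for $(1-x)p^2$ gives

$$\|p\|\le\sqrt2\max_{I_k}\sqrt{1-x}\,|p(x)|.$$

On $[-1,0]$, it also gives $|p(x)-p(-1)|\lesssim\min\{1,k^2(1+x)\}\|p\|$. On $[0,1)$ we have $|p|\le\|p\|/\sqrt{1-x}$. Hence $|B(p)|\lesssim\|p\|\log k$ and $|p(-1)|\lesssim\|p\|$. By the Hahn–Banach and Carathéodory theorems, these two functionals are represented by contrasts on $I_k$ with the stated costs.

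(iii) Let $m=k/2-1$. Let $U_m,V_m$ be the Taylor polynomials of degree $m$, and let $\lambda_m$ be the truncation at degree $m$ of $\lambda=4\sum_{l\ \rm odd}T_l/l$. Then $|\lambda_m|\lesssim\log k$, and summation by parts gives $|\lambda-\lambda_m|\lesssim1/(k\sqrt{1-x^2})$. Therefore $h_k=(1+x)(V_m-\lambda_mU_m)$ satisfies

$$|h-h_k|\lesssim\frac{1+x}{k\sqrt{1-x^2}}.$$

This proves (iii), since $B(h)=0$ and $h_k(-1)=0$.

(iv) Take $p_c=1$. The polynomial

$$p(x)=1-\frac{1-T_k(-x)}{k^2(1+x)}$$

vanishes at $-1$ and has values in $[0,1]$ on $[-1,1]$. It is at least $1-2/\{k^2(1+x)\}$, so $B(p)\ge2\log k-1$. Take $p_b=p/B(p)$.

*The case $\Theta=[-A,A]$.*

Now $\|\cdot\|$ is equivalent to the supremum norm on $X$. Let $z(x)$ be the increasing affine map from $X$ onto $[-1,1]$, and put $g(x)=g^*(z(x))$. Then $g(-1)=g_{\rm low}$ and $g(1)=g_{\rm high}$. Moreover, $g\le g_b$ on $[-1,1]$, and $g$ is Lipschitz near $\pm1$, uniformly in the working values. Choose $r$ so that $g\ge g_b+1$ on $|x|=r$ for all working values, and require $\rho_*\le1/(2r)$.

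(i) Take $\omega=T_{k+1}\circ z$. Then $|\omega'(x_i)|\gtrsim k$, so $|D|\lesssim1$. The part $1<|x|<1+1/k$ of the integral in (4) is at least of order $k^{-2}e^{-kg_a}$. The remainder is $O(e^{-k(g_b+1)})$. Take $L_a=Ck^2e^{kg_a}D$.

(ii) Interpolate $f$ at the zeros of $\omega$, and apply the two functionals to the interpolating polynomial. Each Lagrange basis polynomial for these nodes is bounded by $2$ on $X$. Its value at $-1$ is therefore $O(e^{kg_c})$, and it is $O(e^{kg_b})$ on $[-1,1]$. Markov's inequality gives

$$|B(p)|\le2k^2\max_{[-1,1]}|p|. \tag{5}$$

Summing over the $k+1$ nodes proves (ii).

(iii) The function $h$ is analytic and $O(\log k)$ on $\{g\le g_a-1/k\}$. Let $h_k$ be its Chebyshev series on $X$, truncated at degree $k$. The coefficient bound gives $\|h-h_k\|\lesssim e^{-kg_a}\log k$ and

$$|h_k(x)|\lesssim k\log k\,\max\{1,e^{k(g(x)-g_a)}\}.$$

Now take $x=-1$, and use (5).

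(iv) Take $p_c=T_k(z(x))/T_k(z(-1))$. With $m=k/2-1$, the polynomial $p=(1+x)T_m(z(x))^2$ has $\|p\|\lesssim1$. Integration within $1/k$ of the appropriate endpoint gives $B(p)\gtrsim e^{kg_b}/k$. Take $p_b=p/B(p)$. ∎

Parts (ii) and (iii) together imply

$$|L_j(h)|\lesssim S^2W_j/W_a\qquad(j=b,c). \tag{6}$$

From now on, fix $\eta\in(0,1/6]$ and let $d$ be small.

**Upper Bounds in Theorems 1 and 2**

*Step (1).* Without errors, $1/R(t)=(1+e^{a(t-b)})/(1-c)$. Its values at three equally spaced levels determine $\gamma$ smoothly: the ratio of successive differences gives $a$, and linear equations then give $c$ and $b$. This inverse map is Lipschitz on the image of $\Gamma$.

The errors change $R$ by $O(\sigma)$. Take $O(1/d)$ examinees at the three levels and fit the three proportions by least squares over $\Gamma$. With probability at least $1-\alpha/4$, the error of the fit is at most $e_0=C(\sigma+\sqrt d)$. We may therefore use

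$$\rho=\tanh\{a_+(\sigma+e_0)/2\},$$

which is bounded away from $1$.

Start with $\Delta=\min(e_0,\Delta_*)$, where $\Delta_*$ is a small constant chosen below. If $\Theta=[-A,A]$, we take $\sigma$ and $d$ so small that $e_0\le\Delta_*$ and Lemma 2 applies.

If $\Theta=\mathbb R$ and $e_0>\Delta_*$, we improve $a'$ by using

$$\log\{R(T)/R(T+1)\}=a+O(e^{-a_-T}).$$

Fix a large $T$ and assign a large constant number of examinees at random to $T$ and $T+1$. This gives $|a'-a|\le\Delta_*$ with probability at least $1-\alpha/4$.

*The degrees.* Let $k(\Delta)$ be the smallest even $k\ge k_0$ with $\rho^k\le\Delta^{1+\eta}$.

On a fixed range, $a'$ always stays within $e_0$ of its pilot value. As $g_j$ is Lipschitz, we may evaluate every $W_j$ at the pilot values if we enlarge $S$ to $k^4e^{Cke_0}$. We do so.

At $k=k(\Delta)$ we have

$$S^2\max_jW_j\lesssim\Delta^{-\eta/2}. \tag{7}$$

For $\Theta=\mathbb R$ this follows from $k\lesssim\log(1/\Delta)$. On a fixed range the left side is at most $C^k$, so (7) holds once $\rho$ is small in terms of $\eta$.

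*Steps (2) and (3).* Suppose that $|a-a'|\le\Delta$, and use degree $k(\Delta)$. Lemmas 1 and 2 and (7) give

$$L_a(f)=\varepsilon L_a(h)+O\{|L_a|(\rho^k+\Delta^2)\}=\varepsilon L_a(h)+O(\Delta^{1+\eta/2}).$$

If $|a-a'|\ge\Delta/2$ and $\Delta_*$ is small, then $L_a(f)$ has the sign of $a-a'$ and absolute value at least $\Delta/(4a_+)$. If $|a-a'|<\Delta/2$, either move leaves an error of at most $3\Delta/4$.

By Lemma 1, $f$ is bounded at the nodes, since $|\varepsilon|\log k\lesssim1$. By (3) and Chebyshev's inequality, a batch of size $n$ fails with probability $O\{(SW_a)^2/(n\Delta^2)\}$.

Number the rounds backwards as $l=0,1,\dots$, so that $\Delta>(4/3)^l\delta$ in round $l$. Give that round $\lceil C(SW_a)^2\delta^{-2}(3/4)^l\rceil$ examinees, with $SW_a$ evaluated at $k(\delta)$. For large $C$ the failure probabilities sum to at most $\alpha/4$. We obtain $|a'-a|\le\delta$ with a sample size of order

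$$\delta^{-2}\,(SW_a)^2\big|_{k=k(\delta)}. \tag{8}$$

For $j=a$, take $\delta=d$ and stop here.

*Step (4).* For $j=b,c$, put $k=k(d)$ and

$$\delta=\frac{\kappa\,d\,W_a}{S^2W_j},$$

with a small constant $\kappa$. By (7), $d^{1+\eta}\le\delta\lesssim d^{1-\eta/2}$ for small $d$. Hence $k(\delta)\le(1+\eta)k+2$. Lemma 1, (2) and (6) give

$$L_c(f)=1-c+O(\kappa d)+o(d).$$

When $j=b$ we have used $W_c\le W_b$, and in that case we also obtain

$$L_b(f)=(1-c)a'(b-b')+O(\kappa d)+o(d).$$

The $o(d)$ terms are of order at most $SW_j(\rho^k+\delta^2)\lesssim d^{1+\eta/2}$. Again $f$ is bounded at the nodes. For small $\kappa$, (3) shows that $O\{(SW_j)^2/d^2\}$ further examinees give accuracy $d$, except with probability $\alpha/4$.

*The total.* With $k=k(d)$, we always have $k\lesssim K$. For $\Theta=\mathbb R$, the pilot, (8) and Step (4) use $O(W_j^2/d^2)$ examinees, as Theorem 1 requires. On a fixed range they use at most

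$$C_\eta\,d^{-2}k^C\exp\{2k(\max_\Gamma g_j+C\eta+Ce_0)\},$$

where $C$ does not depend on $\eta$. This proves the upper bound in Theorem 2(i). If $\sigma\to0$ and $K\to\infty$, then $e_0\to0$ and $k\le(1+\eta+o(1))K$. Letting $\eta\downarrow0$ gives the upper bound in Theorem 2(ii).

These bounds on the sample size hold surely. Each bound on $L_j(f)$ holds for every admissible error distribution, and nodes are drawn independently within a batch. The proof therefore also covers distributions that vary with $i$.

**Lower Bounds in Theorems 1 and 2**

*Reduction to two hypotheses.* Fix $\gamma$ in the interior of $\Gamma$, and take $(a',b')=(a,b)$. Let $f_0$ be its curve under some admissible error distribution. Let $f_1$ be the curve of an admissible alternative whose $j$-th parameter differs by more than $2d$.

The probabilities of a wrong answer satisfy $R_0\gtrsim1-x$ and $1-R_0\ge c_-$. At any level, the Kullback–Leibler divergence of one response is thus at most

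$$\frac{(R_1-R_0)^2}{R_0(1-R_0)}\lesssim\|f_1-f_0\|^2.$$

An accurate procedure yields a sequential test with both error probabilities at most $\alpha$. For such a test, the expected sum of the conditional divergences up to the stopping time is at least $(1-2\alpha)\log\{(1-\alpha)/\alpha\}$. This is the chain rule followed by data processing (compare Lemma 1 of Kaufmann, Cappé and Garivier, 2016). Hence

$$N_j\gtrsim\|f_1-f_0\|^{-2}. \tag{9}$$

Taking zero errors and changing one parameter by $3d$ gives $N_j\gtrsim d^{-2}$. This settles the case of bounded $K$.

*The degree.* The quantity $N_j$ is nondecreasing in $\sigma$. Replacing $\sigma$ by its minimum with a positive constant changes $K$ by a bounded factor. So we may assume that $\sigma$ is small in terms of $\eta$.

Let $k$ be the largest even integer not exceeding $(1-2\eta)\log(1/d)/\log(1/\sigma)$. We may assume $k\ge k_0$, and then $d^{1-2\eta}\le\sigma^k\le d^{1/2-\eta}$. For each of the finitely many constants $C$ below, small $\sigma$ ensures

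$$C^k\le d^{-\eta},\qquad d\,(C/\sigma)^k\le d^\eta,\qquad(C\sigma)^k\le d^\eta. \tag{10}$$

*Moment matching.* Let $\mu_0$ be uniform on $[b-\sigma/2,b+\sigma/2]$, and let $f_0,h,p^\circ$ refer to $\mu_0$. Under $\mu_0$, the variable $\tau$ has density at least $1/(C\rho)$ on $[-\rho,\rho]$, where $\rho=\tanh(a\sigma/4)\asymp\sigma$.

For $j=a,b,c$, respectively, put

$$(\chi,p)=(1,-h_k),\qquad(0,p_b),\qquad(0,p_c).$$

Lemma 2 gives $\|\chi h+p\|\lesssim S/W_j$. Let $v=p(-1)/(1-c)$. Since $p-vp^\circ$ vanishes at $-1$, we can write

$$p-vp^\circ=(1-c)(1+x)Q(x),\qquad Q(x)=\sum_{l=1}^kQ_lx^{l-1},\qquad|Q_l|\le C^k.$$

Define a linear functional $M$ on polynomials of degree at most $2k$. Set $M(y^l)=Q_l\rho^{-l}$ for $1\le l\le k$, and $M(y^l)=0$ for the other powers. Let $P_l$ be the orthonormal Legendre polynomials on $[-1,1]$, and put

$$\Phi=\sum_{l=0}^{2k}M(P_l)P_l.$$

Then $\int_{-1}^1y^l\Phi(y)\,dy=M(y^l)$ for $l\le2k$, and $|\Phi|\le(C/\sigma)^k$ on $[-1,1]$.

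Let $\nu$ be the signed measure with density $\rho^{-1}\Phi(\tau/\rho)$ in the variable $\tau\in[-\rho,\rho]$. It has total mass zero and $|\nu|\le(C/\sigma)^k\mu_0$. The geometric series gives, for $|x|\le1$,

$$|G_\nu(x)-Q(x)|=\Big|\int\frac{\tau^{2k+1}x^{2k}}{1-\tau x}\,d\nu\Big|\le(C\sigma)^k. \tag{11}$$

*The alternative.* Put $\zeta=C_1d$, with $C_1$ a large constant, and define

$$a_1=a(1+\chi\zeta),\qquad1-c_1=(1-c)(1+v\zeta),\qquad\mu_1=\mu_0+\zeta\nu.$$

By (10), $\mu_1$ is a probability measure for small $d$. Let $b_1$ be its mean. Its support lies in an interval of length $\sigma$, so the error $s-b_1$ satisfies (B). By (11),

$$a(b_1-b)=\zeta\int_{-1}^1G_\nu\,dx=\zeta\int_{-1}^1Q\,dx+O(d^{1+\eta}).$$

All three parameters move by $O(d^{1-\eta})$, so the alternative lies in $\Gamma$. The target parameter moves as follows:

- for $j=a$, by $a\zeta$;
- for $j=b$, by $\zeta/\{a(1-c)\}+o(d)$, while $a$ and $c$ are unchanged;
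- for $j=c$, by $-\zeta$.

For large $C_1$, each of these exceeds $2d$ in absolute value.

By (1), the function $f_0$ belonging to $(c_1,\mu_1)$ is

$$(1+v\zeta)\{f_0+\zeta(1-c)(1+x)G_\nu\}.$$

By Lemma 1, (10) and (11), this is within $O(d^{1+\eta})$ of $f_0+\zeta p$ in norm. The function $h$ is linear in the measure $(1-c)\mu$, with a kernel of bounded norm, so it changes by $O(d^\eta)$. Lemma 1 now yields

$$\|f_1-f_0\|\le\zeta\|\chi h+p\|+O(d^{1+\eta})\lesssim dS/W_j.$$

The last step uses $W_j\le C^k\le d^{-\eta}$. By (9),

$$N_j\gtrsim\frac{W_j^2}{S^2d^2}.$$

Since $k\asymp K$, this proves the lower bounds in Theorems 1 and 2(i). If $\sigma\to0$ and $K\to\infty$, then $k/K\to1-2\eta$. Letting $\eta\downarrow0$ and taking the supremum over interior $\gamma$ proves the lower bound in Theorem 2(ii). ∎

**Proof of Theorem 3**

Suppose that (ii) holds. Discard the first $\lceil1/d\rceil$ examinees. The remaining errors satisfy (B) with $\sigma=O(d^\beta)$, so $K$ is bounded and $\sigma\to0$. Apply the upper bounds to each parameter with $d/\sqrt3$ and $\alpha/3$ in place of $d$ and $\alpha$. They allow non-identical error distributions, and (i) follows.

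Suppose that (i) holds and (ii) fails. There are integers $n_l\to\infty$ with $\sigma_{n_l}\ge n_l^{-1/l}$. Put $d_l=n_l^{-1/3}$. Then $K(d_l,\sigma_{n_l})\to\infty$.

Truncate the procedure for radius $d_l$ after $n_l$ examinees. By (i), truncation changes its output with probability $O(d_l)$. Any identically distributed errors satisfying (B) with bound $\sigma_{n_l}$ are admissible up to that time, since they can be followed by zeros. For large $l$, the truncated procedure is therefore accurate for $a$ at a fixed error level $\alpha'\in(\alpha,1/2)$. Its expected sample size is $O(d_l^{-2})$. This contradicts Theorem 1, whose lower bound also applies when the levels are restricted. ∎
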